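# Recovering a Choice Adoption Network from Snapshots of Choices, Given Three Alternatives and Idiosyncratic Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the choice adoption model of Chen (2014), each of $n$ agents either selects an alternative directly or copies another agent. Choice probabilities cannot reveal who copies whom. This work shows that joint choices can. The data are independent snapshots of who chose what, drawn from the model's rejection-sampling (random forest) distribution, with no timing, covariates, experiments or network information. If there are at least three alternatives, every agent may select each one directly, and linked agents differ in taste, then the whole weighted directed network is identified. With two alternatives it need not be.

The main result is quantitative and allows arbitrary degrees, hubs and cycles. Suppose that direct selection probabilities are bounded below by a constant, and that each agent's split between two given alternatives is random with bounded conditional density. A closed-form estimator based on third moments then recovers, with polynomial time and data, the adoption probabilities of all but an expected $O(1/\log n)$ fraction of agents, and flags the rest. Under the same assumptions and for any fixed $\epsilon>0$, snapshots suffice to select in polynomial time brand ambassadors for a third alternative whose expected gain is at least $1-1/e-\epsilon$ of the optimum.

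## 1. Introduction

A firm can see what its customers buy, but rarely whom they listened to.

Methods for targeting influential consumers take the network of influence as an input, and that input is hard to obtain. When two people tend to buy the same brand, either may be following the other, or both may be following someone else. If influence runs in cycles, each choice is both a cause and an effect of the others. This is a form of the reflection problem of Manski (1993). The usual remedies bring in further information, such as a known network, individual covariates, the timing of choices, or experiments.

The difficulty is plain in the model of Chen (2014). Its choice probabilities have a closed form, and good ambassadors can be found greedily once the parameters are known. However, any table of choice probabilities is also explained by an empty network. Chen notes this and proposes to supplement the data with questionnaires.

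This work shows that the missing information is already in the choices, provided that there are more than two alternatives. An agent who ends up choosing $c$ has passed neither $a$ nor $b$ to anyone. As far as the contest between $a$ and $b$ is concerned, that agent has been removed from the network. The third alternative therefore acts as a natural experiment, even though it spreads through the same network.

The contributions are as follows. All concern independent snapshots from the joint distribution of §2.1, with at least three alternatives.

(i) The network is identified when all direct selection probabilities are positive and linked agents differ in taste (Theorem 1). If these conditions hold with constant margins and each agent consults boundedly many others, $O(\log n)$ snapshots estimate every agent's adoption probabilities to fixed accuracy (Proposition 1).

(ii) Each agent's adoption probabilities solve a square linear system whose coefficients involve at most three agents' choices at a time (Proposition 2).

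(iii) Suppose that direct selection probabilities are bounded below and tastes have a random component of bounded density. On *every* network, each of these systems is then polynomially conditioned with probability $1-O(1/\log n)$ (Theorem 2). This gives a polynomial-time estimator that flags the agents it cannot handle (Theorem 3).

(iv) Under the same assumptions, and for a brand other than the two between which tastes are random, the greedy guarantee of $1-1/e$ can be approached in expectation without observing the network or running a campaign (Theorem 4).

### 1.1. Relationship With Earlier Work

In econometrics, Bramoullé et al. (2009) identify peer effects on a known network, and Graham (2008) uses variances to identify a group-level effect. Volpe (2026) treats interactions between types of agents in discrete choice. Closest in aim are de Paula et al. (2025), who identify an unknown network from variation in individual covariates, and Kashaev et al. (2023), who identify one from a long sequence of choices. Chambers et al. (2023) identify influence from variation in menus, and Gupta and Hsu (2017) use such variation to identify the Markov chain choice model. None of these sources of variation is used here.

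In the study of graphical models, independent snapshots suffice to learn undirected interactions under degree or norm bounds (Bresler et al. 2013, Klivans and Meka 2017). Lacerda et al. (2008) recover cyclic directed linear models up to an equivalence, assuming independent additive non-Gaussian errors. That assumption fails for copied discrete choices.

For targeting from data, Balkanski, Rubinstein and Singer (2017) show that general coverage functions cannot be optimized within a constant factor from sampled values. Positive results use the outcomes of random seed sets on networks with community structure (Balkanski, Immorlica and Singer 2017), or cascades observed step by step (Zhang et al. 2021). The data here contain no seeds. The polynomial guarantees below appear to be the first for passive snapshots of discrete choices on directed networks with cycles and unbounded degrees.

Several tools are borrowed. Random tastes play the role of the perturbation in smoothed analysis (Spielman and Teng 2004). Averaging a matrix over a scalar shift goes back to Wegner (1981), and Lemma 3 combines it with classical facts about non-symmetric matrices (Gohberg and Krein 1969). The symmetry in Lemma 2 is the two-path case of the identity of Fomin (2001).

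## 2. Networks and Joint Choices: Fundamentals

The notation follows Chen (2014).

- $A$: the set of agents, with $n=|A|\ge2$.
- $C$: the finite set of alternatives.
- $p_{ik}$: the probability that $i$ adopts the choice of $k$, with $p_{ii}=0$. These form the matrix $P$.
- $q_{ij}$: the probability that $i$ selects $j$ directly, so that $\sum_kp_{ik}+\sum_jq_{ij}=1$. For each $j$ these form the vector $q^{(j)}$.
- $\pi_{ij}$: the choice probabilities, which solve

$$\pi_{ij}=q_{ij}+\sum_kp_{ik}\pi_{kj}.\tag{1}$$

The *taste* of $i$ is the vector $(q_{ij})_{j\in C}$ normalized to sum to one. Agents $i$ and $k$ are *linked* if $p_{ik}+p_{ki}>0$. For a matrix, $\|\cdot\|$ is the operator norm, $\sigma_{\min}$ is the least singular value, and the trace norm is the sum of the singular values. The symbol $\succeq$ denotes the semidefinite order.

### 2.1. The Joint Model

An *action* of agent $i$ is another agent $k$, with weight $p_{ik}$, or an alternative $j$, with weight $q_{ij}$. A profile of actions is *grounded* if the chain of adoptions from every agent ends at an alternative. It is assumed throughout that some grounded profile has positive weight, which is Chen's collective decisiveness condition.

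Following the sampling scheme in §3.4 of Chen (2014), actions are drawn independently and profiles that are not grounded are rejected. A grounded profile thus has probability proportional to the product of its weights. This will be called the *forest law*. It is stationary for the process in which a random agent redraws an action, refusing any that would close a cycle.

Let $X_i$ be the alternative at the end of $i$'s chain. Write $x_i^j=\mathbf 1\{X_i=j\}$ and $x^j=(x^j_i)_{i\in A}$. A *snapshot* is a draw of $X=(X_i)_{i\in A}$. The actions are never observed.

The forest law is unchanged when one agent's weights are multiplied by a constant. Fixing or forbidding an action, pooling alternatives, or splitting an alternative into copies gives another forest law.

The *associated walk* moves from $i$ to $k$ with probability $p_{ik}$ and is absorbed at $j$ with probability $q_{ij}$. By the theorem of Wilson (1996), the chain of adoptions from $i$ is distributed as the loop erasure of this walk started at $i$. Hence $\mathbb P(X_i=j)=\pi_{ij}$, and the expected number of agents on the chain is at most the expected absorption time.

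**Example 1 (Reflection).** Let each agent $k\ge2$ adopt only from $k-1$, with all the remaining parameters positive. Then $X_1,\dots,X_n$ is a Markov chain. If $|C|=2$, its reversal has transition matrices with positive entries and positive determinant. Any such matrix is a mixture of copying and direct selection. So a network in which all influence runs the opposite way produces the same snapshots, whatever the tastes. The same happens for any $|C|$ if all tastes are uniform. $\square$

### 2.2. Two Properties of Joint Choices

The first property makes the natural experiment precise.

**Lemma 1 (Conditioning Deletes Agents).** *Let $a,b\in C$ be distinct and let $S\subseteq A$. Let $D\subseteq A\setminus S$ contain every $k\notin S$ with $p_{ik}>0$ for some $i\in S$. Condition on the event, assumed to have positive probability, that everyone in $S$ chooses $a$ or $b$ and no one in $D$ does. Then the actions of $S$ follow the forest law on $S$ with alternatives $\{a,b\}$ and the original weights.*

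*Proof.* A profile of positive weight is grounded and lies in the event exactly when two conditions hold. First, the actions of $S$ lie in $S\cup\{a,b\}$ and contain no cycle. Second, every chain starting outside $S$ reaches $S\cup C$, and those starting in $D$ first do so in $C\setminus\{a,b\}$. The conditions concern disjoint sets of agents, and the weight of a profile is a product. $\blacksquare$

The second property concerns competition between two alternatives. For $j\ne j'$, let $\Gamma^{jj'}$ be the matrix with $(k,l)$ entry $-\operatorname{Cov}(x_k^j,x_l^{j'})$.

**Lemma 2 (Covariance of Rival Alternatives).** *Under any forest law, $\Gamma^{jj'}$ is symmetric, and with $G=(I-P)^{-1}$,*

$$\Gamma^{jj'}\succeq G\,\operatorname{diag}(q_{vj}q_{vj'})_{v\in A}\,G^T.$$

This and the other longer proofs are in the Appendix.

## 3. Identification

**Theorem 1 (Identification with Three Alternatives).** *Let $|C|\ge3$ and $q_{ij}>0$ for all $i,j$. The distribution of $X$ determines every taste and which pairs of agents are linked. If linked agents always have different tastes, then no other parameters produce the same distribution.*

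*Proof.* The distribution has full support, and an agent who is alone in choosing $j$ must have selected it directly. So any parameters producing this distribution have all $q_{ij}>0$, and the formulas below apply to them.

Fix distinct $a,b$ and apply Lemma 1 with $D=A\setminus S$. For $S=\{i\}$, the conditional odds of $a$ against $b$ are $r_i=q_{ia}/q_{ib}$. Varying $a$ and $b$ determines the tastes.

For $S=\{i,k\}$, put $u_{ik}=p_{ik}/q_{ia}$ and $u_{ki}=p_{ki}/q_{ka}$. The conditional probabilities $f_{aa},f_{ab},f_{bb}$ of the indicated values of $(X_i,X_k)$ are proportional to

$$q_{ia}q_{ka}(1+u_{ik}+u_{ki}),\qquad q_{ia}q_{kb},\qquad q_{ib}q_{kb}(1+r_iu_{ik}+r_ku_{ki}).$$

Therefore

$$u_{ik}+u_{ki}=\frac{f_{aa}}{r_kf_{ab}}-1,\qquad r_iu_{ik}+r_ku_{ki}=\frac{r_if_{bb}}{f_{ab}}-1.\tag{2}$$

The first equation shows whether the pair is linked. If it is, choose $a,b$ with $r_i\ne r_k$ and solve (2). Each agent's weights are now known up to a common factor, which is fixed because they sum to one. $\blacksquare$

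By Example 1, neither the third alternative nor the condition on tastes can simply be dropped.

The proof conditions on exponentially rare events, so estimation needs further work. From here on, two alternatives $a,b$ are fixed. The letter $c$ denotes all the others pooled together, so that $q_{ic}=\sum_{j\ne a,b}q_{ij}$.

**Assumption 1 (Individual Decisiveness).** *For a known $\eta\in(0,1/3]$, every agent has $q_{ia},q_{ib},q_{ic}\ge\eta$.*

On a sparse network, the set $D$ in Lemma 1 can be small.

**Proposition 1 (Sparse Networks).** *Let Assumption 1 hold. Suppose each row of $P$ has at most $d$ positive entries, and $|r_i-r_k|\ge\Delta$ for linked agents, where $d\ge1$ and $\Delta\in(0,1]$ are known. For $\epsilon,\alpha\in(0,1)$,*

$$N=\eta^{-O(d)}(\epsilon\Delta)^{-2}\log(n/\alpha)$$

*snapshots and $n^{O(d)}N$ operations suffice to estimate all rows of $P$ within $\epsilon$ in $\ell_1$ norm, with probability at least $1-\alpha$.*

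## 4. Estimation on Arbitrary Networks

### 4.1. A Closed Form

An agent who consults many others is almost never seen in isolation. The choices of $c$ can instead be used one agent at a time, as instruments. Fix $i$, and let $V=A\setminus\{i\}$ and $p_i=(p_{il})_{l\in V}$. For $k,l\in V$ define

$$M_i(k,l)=\mathbb E\Big[x_k^c\Big(x_i^a(x_l^b-\pi_{lb})-x_i^b(x_l^a-\pi_{la})\Big)\Big],\qquad y_i(k)=\mathbb E\Big[x_k^c\big(\pi_{ia}x_i^b-\pi_{ib}x_i^a\big)\Big].$$

These quantities depend only on the distribution of snapshots.

**Proposition 2 (Adoption Probabilities from Third Moments).** *For every network and every agent, $M_ip_i=y_i$.*

*Proof.* Let $\nu$ be the forest law on $V$ in which agent $i$ is treated as a fourth alternative, denoted $*$. It does not depend on the parameters of $i$. Let $z^j\in\{0,1\}^V$ indicate the agents whose chains end at $j\in\{a,b,c,*\}$. For $j\ne *$, put

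$$m^j=q_{ij}+p_i^Tz^j.$$

A grounded profile on $A$ consists of a grounded profile for $\nu$ and an action of $i$ that does not lead back to $i$. The actions of $i$ that lead to $j$ have total weight $m^j$. So for any function $\phi$,

$$Z\,\mathbb E\phi(X)=\mathbb E_\nu\sum_{j\in\{a,b,c\}}m^j\,\phi(X^{*\to j}),\qquad Z=\mathbb E_\nu(m^a+m^b+m^c)\in(0,1],\tag{3}$$

where $X^{*\to j}$ assigns $j$ to $i$ and to all agents whose chains end at $*$.

In $X^{*\to a}$, the agents choosing $b$ and $c$ are those indicated by $z^b$ and $z^c$. The corresponding statement holds for $X^{*\to b}$. Hence

$$\mathbb E\Big[x_k^cx_i^a\Big(q_{ib}+\sum_lp_{il}x_l^b\Big)\Big]=\frac{\mathbb E_\nu[z_k^cm^am^b]}{Z}=\mathbb E\Big[x_k^cx_i^b\Big(q_{ia}+\sum_lp_{il}x_l^a\Big)\Big].$$

Eliminating $q_{ia}$ and $q_{ib}$ by (1) gives the $k$th equation. $\blacksquare$

**Example 2 (Mutual Influence).** For two agents, write $g_{jj'}=\mathbb P(X_1=j,X_2=j')$. Proposition 2 gives

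$$p_{12}=\frac{\pi_{1a}g_{bc}-\pi_{1b}g_{ac}}{\pi_{2a}g_{bc}-\pi_{2b}g_{ac}}.$$

The denominator equals $q_{2c}(q_{1b}q_{2a}-q_{1a}q_{2b})/(1-p_{12}p_{21})^2$. Under Assumption 1, it vanishes only if $r_1=r_2$. $\square$

### 4.2. The Strength of the Instruments

The system is useful only if $M_i$ is not too close to singular. Example 2 shows that coincidences in taste must be excluded, and a random component in tastes does this.

**Assumption 2 (Idiosyncratic Tastes).** *The matrix $P$ and the vectors $q^{(j)}$, $j\ne a,b$, are fixed. The vector $q^{(a)}$ is drawn once, before any snapshot, and $q^{(b)}$ makes up the remainder. Conditionally on the other coordinates, each $q_{ia}$ has a density bounded by $\beta$.*

For instance, the $q_{ia}$ may be independent and uniform on intervals of length $1/\beta$. The network itself is not perturbed.

**Theorem 2 (Conditioning on Every Network).** *Let Assumption 2 hold, and let Assumption 1 hold almost surely. For every agent $i$ and every $\Lambda>1$,*

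$$\mathbb P\left(\sigma_{\min}(M_i)<\frac{\eta^2}{4n^{5/2}\Lambda}\right)\le\frac{\beta}{\eta^3\log\Lambda}.$$

*In particular, almost surely $p_i=M_i^{-1}y_i$ for all $i$.*

The proof uses Lemma 2 to reduce $M_i$ to a matrix of the form $H-q_{ia}I$, with $H$ not depending on $q_{ia}$. If $H$ were symmetric, it would be enough for $q_{ia}$ to avoid its eigenvalues. A non-symmetric matrix, such as a Jordan block, can instead be exponentially close to singular over a whole interval of shifts.

The asymmetry here comes from conditioning on the choice of $i$. That choice is settled by one chain of adoptions, which is short on average. As a result, the antisymmetric part of $H$ has trace norm bounded independently of $n$ and of the network. The following lemma shows that this is enough.

**Lemma 3 (Shifts of a Nearly Symmetric Matrix).** *Let $H$ be a real $m\times m$ matrix such that $(H-H^T)/2$ has trace norm at most $\kappa$. For $0<s<\rho$, the set of real $t$ with $\sigma_{\min}(H-tI)\le s$ has Lebesgue measure at most $4(\kappa+m\rho)/\log(\rho/s)$.*

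### 4.3. The Estimator

**Algorithm 1 (with parameter $\Lambda>1$).** Put $s=\eta^2/(4n^{5/2}\Lambda)$. For each agent $i$:

1. Form $\hat M_i$ and $\hat y_i$ by replacing all probabilities with frequencies in the snapshots.
2. If $\sigma_{\min}(\hat M_i)<s/2$, flag $i$.
3. Otherwise return $\hat p_i=\hat M_i^{-1}\hat y_i$ and $\hat q_{ij}=\hat\pi_{ij}-\sum_k\hat p_{ik}\hat\pi_{kj}$ for $j\in C$.

**Theorem 3 (Recovery on Every Network).** *Under the assumptions of Theorem 2, let $\epsilon,\alpha\in(0,1)$. Run Algorithm 1 on*

$$N\ge C_0\,n^7\Lambda^2\eta^{-4}\epsilon^{-2}\log(n|C|/\alpha)$$

*snapshots, where $C_0$ is an absolute constant. There is a set $F_0\subseteq A$, determined by the parameters, with $\mathbb P(i\in F_0)\le\beta/(\eta^3\log\Lambda)$ for every $i$. Conditionally on the parameters, with probability at least $1-\alpha$:*

(a) *only agents in $F_0$ are flagged;*

(b) *every unflagged agent has $\|\hat p_i-p_i\|_1\le\epsilon$ and $\max_j|\hat q_{ij}-q_{ij}|\le2\epsilon$.*

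The running time is polynomial in $n$, $|C|$ and $N$. For fixed $\eta$ and $\beta$, taking $\Lambda=\sqrt n$ gives a polynomial sample size and $\mathbb E|F_0|=O(n/\log n)$.

## 5. An Application: Brand Ambassadors without Experiments

Let agents have known endowments $w_i\ge0$ with total $W>0$. Consider a firm selling an alternative $j\ne a,b$. An ambassador is an agent who is made to select $j$ with certainty. For $B\subseteq A$, let $L(B)$ be the increase in the choice share $\sum_iw_i\pi_{ij}$ when the members of $B$ become ambassadors.

If the associated walk starts from the distribution $w/W$, then

$$L(B)=W\cdot\mathbb P(\text{the walk visits }B\text{ and is absorbed outside }j).\tag{4}$$

Thus $L$ is monotone and submodular. It does not depend on how agents split between $a$ and $b$, so it is not random under Assumption 2. For a budget $K\ge1$, let $L^*=\max_{|B|\le K}L(B)$.

The greedy rule adds, $K$ times, an agent of largest marginal gain. For a monotone submodular function vanishing on the empty set, it attains at least $1-1/e$ of the maximum (Nemhauser et al. 1978). Chen (2014) applies this to a known network. The guarantee survives when the network is unknown.

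**Theorem 4 (Targeting from Snapshots).** *Let the assumptions of Theorem 2 hold with $\eta$ and $\beta$ known, and let $\epsilon\in(0,1)$. With $(n/\eta)^{O(\beta/(\eta^4\epsilon))}$ snapshots and operations, one can find $\hat B$ with $|\hat B|\le K$ and*

$$\mathbb E\,L(\hat B)\ge(1-1/e-\epsilon)L^*,$$

*where the expectation is over tastes and snapshots. With the same snapshots and exhaustive search, the factor becomes $1-\epsilon$.*

The guarantee is relative to the gain $L^*$, which may be far smaller than the total choice share.

**Example 3 (Revisiting Example 1).** Take two alternatives, ten agents with unit endowments, uniform tastes, adoption probabilities $0.996$, and $K=1$. Agent $k$ yields a gain of at most $(11-k)/2$ in the forward network and at most $k/2$ in the reversed one. The optimum exceeds $4.8$ in both.

The two networks produce the same snapshots. So any rule has expected gain at most $2.75<0.58L^*$ on one of them, even with unlimited data and computation. By Example 1 and continuity, the same holds for every nearby forward network and its reversal, so it is not caused by identical tastes. $\square$

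## 6. Concluding Remarks

With three alternatives and differences in taste, joint choices carry the direction and strength of influence in the choice adoption model. Under Assumptions 1 and 2, enough of this information can be extracted in polynomial time to approach the greedy guarantee for a known network.

The results have limits. They rely on the forest law and on independent snapshots with common parameters, so shocks that move several agents' tastes between snapshots are excluded. The sample bounds for general networks are far too large to guide practice, and the exponent in Theorem 4 depends on $\eta$, $\beta$ and $\epsilon$. Finally, Theorem 3 allows a vanishing fraction of agents to be flagged. Whether polynomial time and data suffice to recover every row of every network under Assumptions 1 and 2 remains open.

## Appendix. Proofs

**Proof of Lemma 2.** It is first shown that $\Gamma^{jj'}$ is symmetric and positive semidefinite. The induction is on the number of agents and, for a given number of agents, on the number of positive weights.

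If no agent has $q_{vj}>0$, then $x^j=0$ and the claim is trivial. Otherwise take $v$ with $q_{vj}>0$, and let $E$ be the event that $v$ selects $j$ directly. It has positive probability.

Given $E$, the choice of $v$ is constant. The other choices follow the forest law on $A\setminus\{v\}$ in which $p_{kv}$ is added to $q_{kj}$. So the claim holds given $E$, which settles the case $\mathbb P(E)=1$. Otherwise, the law given the complement $\bar E$ is the forest law with $q_{vj}$ set to zero, and the claim holds given $\bar E$ as well.

Under both conditional laws, the mean vectors satisfy (1) at every agent other than $v$. Let $\psi$ solve $\psi_v=1$ and $\psi_k=\sum_lp_{kl}\psi_l$ for $k\ne v$. The solution is unique because the walk is eventually absorbed. It follows that

$$\mathbb E[x^j\mid E]-\mathbb E[x^j\mid\bar E]=\mathbb P(X_v\ne j\mid\bar E)\,\psi,$$

$$\mathbb E[x^{j'}\mid E]-\mathbb E[x^{j'}\mid\bar E]=-\mathbb P(X_v=j'\mid\bar E)\,\psi.$$

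By the law of total covariance, $\Gamma^{jj'}$ is a weighted average of its two conditional versions plus a nonnegative multiple of $\psi\psi^T$. This completes the induction.

For the lower bound, split $j$ into copies $j_v$, $v\in A$, where only $v$ can select $j_v$ directly. Split $j'$ in the same way. Bilinearity and the first part give

$$\Gamma^{jj'}=\sum_{u,v}\Gamma^{j_uj'_v}\succeq\sum_v\Gamma^{j_vj'_v}.$$

The alternatives $j_v$ and $j'_v$ never occur in the same profile. So, with $e_v$ the $v$th unit vector, (1) gives

$$\Gamma^{j_vj'_v}=\mathbb E[x^{j_v}]\,\mathbb E[x^{j'_v}]^T=q_{vj}q_{vj'}(Ge_v)(Ge_v)^T.$$

Summing over $v$ finishes the proof. $\blacksquare$

**Proof of Proposition 1.** Given all other actions, an agent selects each of $a,b,c$ directly with probability at least $\eta$. So any prescription of the choices of $t$ agents has probability at least $\eta^t$.

For disjoint $S,D$ with $|S|\le2$ and $|D|\le4d$, estimate the law of $X_S$ given the event in Lemma 1 by frequencies. By Hoeffding's inequality and a union bound, $\eta^{-O(d)}\xi^{-2}\log(n/\alpha)$ snapshots make all these estimates, and all $\hat\pi_{ia}$, accurate to $\xi$ entrywise with probability at least $1-\alpha$. Assume that they are.

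The search for a suitable $D$ is in the manner of Bresler et al. (2013). Call $D\subseteq A\setminus S$ *stable* if $|D|\le2d$ and adding any $2d$ or fewer agents of $A\setminus S$ changes the estimate by at most $2\xi$. By Lemma 1, the set $D_0$ of agents outside $S$ whom $S$ consults is stable. If $D$ is any stable set, comparison with $D\cup D_0$ shows that its estimate is within $3\xi$ of the law in Lemma 1. Enumeration finds a stable set for every $S$.

All probabilities in these one-agent and two-agent laws are at least $\eta^2$. So the odds $r_i$ and the right sides of (2) are obtained within $\xi'=\eta^{-O(1)}\xi$, and $\xi$ is taken small enough that $\xi'\le\Delta/4$.

If the estimate of $u_{ik}+u_{ki}$ is at most $\xi'$, set both terms to zero. Otherwise the pair is linked, and (2) has determinant at least $\Delta$ in absolute value, so the estimated system can be solved. In either case the error is at most $\xi''=\eta^{-O(1)}\xi/\Delta$.

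Now reset to zero every $\hat u_{ik}\le\xi''$. Then $\hat u_{ik}=0$ whenever $p_{ik}=0$, and $\sum_k|\hat u_{ik}-u_{ik}|\le2d\xi''$. By (1),

$$p_{ik}=\frac{\pi_{ia}u_{ik}}{1+\sum_lu_{il}\pi_{la}}.$$

Since $\sum_lu_{il}\le1/\eta$, substituting the estimates gives $\ell_1$ error at most $d\eta^{-O(1)}\xi/\Delta$. Choose $\xi$ to make this at most $\epsilon$. $\blacksquare$

**Proof of Lemma 3.** In this proof, $\iota=\sqrt{-1}$ and $\pi=3.14\ldots$. Put

$$\hat H=\begin{pmatrix}H&\iota\rho I\\ \iota\rho I&H^T\end{pmatrix}.$$

For real $t$, $\det(\hat H-tI)=\det\big((H-tI)(H-tI)^T+\rho^2I\big)$. If $\sigma_k(t)$ are the singular values of $H-tI$, then for all but finitely many $t$,

$$J(t):=\log|\det(\hat H-tI)|-2\log|\det(H-tI)|=\sum_{k=1}^m\log\Big(1+\frac{\rho^2}{\sigma_k(t)^2}\Big).$$

So $J\ge0$, and $J\ge2\log(\rho/s)$ on the set in question.

For any complex $\lambda$,

$$\lim_{R\to\infty}\int_{-R}^R\big(\log|t-\lambda|-\log|t|\big)\,dt=\pi|\operatorname{Im}\lambda|.$$

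Factor both determinants over their eigenvalues. The terms $\log|t|$ cancel, and

$$\int_{\mathbb R}J(t)\,dt=\pi\sum_{k=1}^{2m}|\operatorname{Im}\lambda_k(\hat H)|-2\pi\sum_{k=1}^m|\operatorname{Im}\lambda_k(H)|.$$

In an orthonormal basis that makes $\hat H$ triangular, the numbers $\operatorname{Im}\lambda_k(\hat H)$ are the diagonal entries of $(\hat H-\hat H^*)/(2\iota)$. Their absolute values sum to at most the trace norm of that matrix, which is at most $2\kappa+2m\rho$. Hence $\int J\le2\pi(\kappa+m\rho)$. Markov's inequality and $\pi<4$ give the result. $\blacksquare$

**Proof of Theorem 2.** Fix $i$ and condition on the parameters of all other agents. This fixes the law $\nu$ from the proof of Proposition 2, whose notation is retained. Put $h^j=\mathbb E_\nu z^j$ and $\tilde z^j=z^j-h^j$. The matrices $\Gamma^{jj'}$ now refer to $\nu$, and $G=(I-P_V)^{-1}$, where $P_V$ is the restriction of $P$ to $V$. Define

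$$T=\mathbb E_\nu\Big[\tilde z^c\,(m^a\tilde z^b-m^b\tilde z^a)^T\Big].$$

*Step 1: reduction to $T$.* The symmetry in Lemma 2 gives

$$\mathbb E_\nu[m^a\tilde z^b-m^b\tilde z^a]=(\Gamma^{ab}-\Gamma^{ba})p_i=0.$$

So $\tilde z^c$ may be replaced by $z^c$ in the definition of $T$. Stopping the associated walk at $i$ shows that $\pi_{lj}=h_l^j+h_l^*\pi_{ij}$. Substituting this into the definition of $M_i$ and using (3),

$$ZM_i=T+\mathbb E_\nu\big[z^c(\pi_{ia}m^b-\pi_{ib}m^a)\big](h^*)^T=T+Zy_i(h^*)^T.$$

Since $y_i=M_ip_i$, it follows that $T=ZM_i\big(I-p_i(h^*)^T\big)$. Here $Z\le1$ and $\|p_i(h^*)^T\|\le\sqrt n$. So if $T$ is invertible, then $M_i$ is too, and

$$\|M_i^{-1}\|\le2\sqrt n\,\|T^{-1}\|.\tag{5}$$

*Step 2: dependence on the taste of $i$.* Expanding $m^a$ and $m^b$ gives $T=-q_{ia}\Gamma^{cb}+q_{ib}\Gamma^{ca}+Q$, where

$$Q=\sum_{v\in V}p_{iv}\,\mathbb E_\nu\Big[z_v^a\,\tilde z^c(\tilde z^b)^T-z_v^b\,\tilde z^c(\tilde z^a)^T\Big].$$

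Write $q_{ia}+q_{ib}=\theta$, which is fixed, and put $\Gamma=\Gamma^{ca}+\Gamma^{cb}$. Then

$$T=\theta\,\Gamma^{ca}+Q-q_{ia}\Gamma,$$

and none of the three matrices on the right depends on $q_{ia}$.

By Lemma 2 and Assumption 1, $\Gamma\succeq2\eta^2GG^T$. Also $\|G^{-1}\|\le1+\sqrt n\le2\sqrt n$. Consequently, for every vector $u$,

$$\|\Gamma^{-1/2}Gu\|_2^2\le\frac{\|u\|_2^2}{2\eta^2},\qquad\|\Gamma^{-1}\|\le\frac{2n}{\eta^2}.\tag{6}$$

With $H=\Gamma^{-1/2}(\theta\,\Gamma^{ca}+Q)\Gamma^{-1/2}$,

$$T=\Gamma^{1/2}(H-q_{ia}I)\Gamma^{1/2}.\tag{7}$$

*Step 3: $H$ is nearly symmetric.* Partition the event $\{z_v^a=1\}$ according to the chain $\gamma$ from $v$ to $a$. Write $\nu(\gamma)$ for its probability and $|\gamma|$ for its number of agents. Conditioning on $\gamma$ fixes the actions of those agents, so it yields a forest law. Let $h_\gamma^j$ be the conditional mean of $z^j$. By Lemma 2,

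$$\mathbb E_\nu[\tilde z^c(\tilde z^b)^T\mid\gamma]=(\text{a symmetric matrix})+(h_\gamma^c-h^c)(h_\gamma^b-h^b)^T.$$

For $j\in\{b,c\}$, consider $u=(I-P_V)(h_\gamma^j-h^j)$. Off $\gamma$, both mean vectors satisfy (1), so $u$ vanishes there. At an agent $k$ on $\gamma$, one has $h_\gamma^j(k)=0$, and therefore

$$u_k=-q_{kj}-\sum_{l\in V}p_{kl}h_\gamma^j(l)\in[-1,0].$$

Thus $h_\gamma^j-h^j=Gu$ with $\|u\|_2^2\le|\gamma|$. By (6), the rank-one matrix

$$\Gamma^{-1/2}(h_\gamma^c-h^c)(h_\gamma^b-h^b)^T\Gamma^{-1/2}$$

has trace norm at most $|\gamma|/(2\eta^2)$. Chains ending at $b$ are treated in the same way, with $a$ and $b$ exchanged.

The associated walk is absorbed with probability at least $3\eta$ at each step. By Wilson's theorem, the chain from any $v$ has at most $1/(3\eta)$ agents in expectation. Hence $H$ is a symmetric matrix plus a matrix of trace norm at most

$$\sum_vp_{iv}\sum_{\gamma\text{ from }v}\nu(\gamma)\frac{|\gamma|}{2\eta^2}\le\frac1{6\eta^3}=:\kappa.$$

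The same bound holds for $(H-H^T)/2$.

*Step 4: averaging.* Apply Lemma 3 with $m=n-1$, $\rho=1/n$ and $s=1/(n\Lambda)$. By Assumption 2 and $\eta\le1/3$,

$$\mathbb P\Big(\sigma_{\min}(H-q_{ia}I)\le\frac1{n\Lambda}\Big)\le\frac{4\beta(\kappa+1)}{\log\Lambda}\le\frac{\beta}{\eta^3\log\Lambda}.$$

Outside this event, (5), (6) and (7) give $\|M_i^{-1}\|\le2\sqrt n\cdot(2n/\eta^2)\cdot n\Lambda$, as required. Letting $\Lambda\to\infty$ shows that $M_i$ is almost surely invertible. $\blacksquare$

**Proof of Theorem 3.** Let $F_0=\{i:\sigma_{\min}(M_i)<s\}$, with $s$ as in Algorithm 1. Theorem 2 bounds $\mathbb P(i\in F_0)$.

Put $\xi=\epsilon s/(20n)$. The algorithm uses the frequencies of $O(n^3+n|C|)$ events. By Hoeffding's inequality, the stated $N$ makes all of them accurate to $\xi$ with probability at least $1-\alpha$. On that event, the entries of $\hat M_i-M_i$ are at most $6\xi$ in absolute value, and those of $\hat y_i-y_i$ are at most $4\xi$. Thus $\|\hat M_i-M_i\|\le6n\xi\le s/2$, which proves (a).

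For an unflagged agent, Proposition 2 gives

$$\hat p_i-p_i=\hat M_i^{-1}\big[(\hat y_i-y_i)-(\hat M_i-M_i)p_i\big].$$

Each entry in brackets is at most $10\xi$ in absolute value, because $\|p_i\|_1\le1$. Hence

$$\|\hat p_i-p_i\|_1\le\sqrt n\cdot\frac2s\cdot10\xi\sqrt n=\epsilon.$$

By (1), $|\hat q_{ij}-q_{ij}|\le\epsilon+2\xi\le2\epsilon$. $\blacksquare$

**Proof of Theorem 4.** All alternatives other than $a,b,j$ may be pooled, so $|C|\le4$. Put $\delta=\epsilon/4$. Apply Theorem 3 with accuracy $\epsilon_1=\delta\eta^2/n$, failure probability $\delta$, and

$$\log\Lambda=\frac{2\beta\log(n/\eta)}{\eta^4\delta}.$$

Any density on $[0,1]$ has $\beta\ge1$, so the sample size and running time are as stated. Let $\mathcal G$ be the event that (a) and (b) of Theorem 3 hold, and let $F$ be the flagged set.

*The rule.* Build an estimated network with two alternatives, $j$ and "not $j$". Flagged agents select $j$ with certainty. For an unflagged agent, take the vector $(\hat p_i,\ \hat q_{ij},\ 1-\hat q_{ij}-\sum_k\hat p_{ik})$. Replace it by a nearest probability vector in $\ell_1$ norm whose last entry is at least $\eta$. Let $\hat L$ be the gain in this network, and let $\hat B$ be the greedy solution for $\hat L$. Each value of $\hat L$ is obtained by solving linear systems.

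*Estimation error.* Define

$$L_F(B)=W\cdot\mathbb P(\text{the true walk visits }B,\text{ avoids }F,\text{ and is absorbed outside }j).$$

This is the gain in the true network after the agents in $F$ are made to select $j$. It satisfies $L_F\le L$ and decreases as $F$ grows.

On $\mathcal G$, each unflagged row has $\ell_1$ error at most $6\epsilon_1$ before the replacement. The true row is among the allowed vectors, so the error afterwards is at most $12\epsilon_1$. The walks defining $\hat L$ and $L_F$ can therefore be coupled to separate with probability at most $6\epsilon_1$ per step. The latter takes at most $1/(3\eta)$ steps in expectation.

Choosing the agent of largest endowment in (4) shows that $L^*\ge2\eta W/n$. So for all $B$,

$$|\hat L(B)-L_F(B)|\le\frac{2\epsilon_1W}{\eta}\le\delta L^*.$$

Fix a nonrandom optimal set $B^*$. On $\mathcal G$ one has $F\subseteq F_0$, so the greedy guarantee gives

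$$L(\hat B)\ge L_F(\hat B)\ge(1-1/e)L_{F_0}(B^*)-2\delta L^*.\tag{8}$$

*The cost of flagged agents.* Consider the true walk with all alternatives other than $j$ pooled. Its law is not random. Let $\tau$ be its absorption time, and let $E$ be the event in (4) for $B^*$. Then $\mathbb P(E)=L^*/W\ge2\eta/n$ and $\mathbb P(\tau>t)\le(1-3\eta)^t$. With $t=\lceil\log(n/\eta^2)/(3\eta)\rceil$,

$$\mathbb E[\tau\mathbf 1_E]\le t\,\mathbb P(E)+\frac{(1-3\eta)^t}{3\eta}\le(t+1)\mathbb P(E)\le\frac{2\log(n/\eta)}{\eta}\,\mathbb P(E).$$

A union bound over the agents visited now gives

$$\begin{aligned}L^*-\mathbb E\,L_{F_0}(B^*)&\le W\sum_i\mathbb P(i\in F_0)\,\mathbb P(E,\text{ the walk visits }i)\\&\le\frac{\beta}{\eta^3\log\Lambda}\cdot\frac{2\log(n/\eta)}{\eta}\,L^*=\delta L^*.\end{aligned}$$

Since $\mathcal G$ fails with probability at most $\delta$ and $0\le L_{F_0}(B^*)\le L^*$, taking expectations in (8) yields $\mathbb E\,L(\hat B)\ge(1-1/e-4\delta)L^*$. If $\hat L$ is maximized exactly, the factor $1-1/e$ in (8) becomes $1$. $\blacksquare$
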